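\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\hS}{\widehat S}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Estimation of an elliptical distribution generator with unknown location and scatter: bias, variance and critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptical density is determined by a location, a scatter matrix and a function of one variable, its generator. Ryan and Derumigny computed the pointwise bias and variance of Liebscher's kernel estimator of the generator, for known location and scatter and in fixed dimension. We show that these expansions hold, with the same constants, for a cross-fitted estimator that knows neither parameter. No moment is required, and the dimension $d$ may grow with the sample size $n$. We also determine the minimax rate over H\"older classes, up to constant factors, for all $2\le d\le c_0n$. For twice differentiable generators whose radius is as concentrated as the Gaussian one, the mean square rate $n^{-4/5}$ can be reached if and only if $d=O(n^{3/5})$. Beyond this dimension, the optimal rate is that of a deconvolution problem.
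\end{abstract}

\section{Introduction}

Elliptical distributions keep the geometry of the Gaussian model and leave its radial behavior free. A random vector $X\in\R^d$, $d\ge2$, has the law $\mathcal E(\mu,\Sigma,g)$ when it has the density
\begin{equation*}
f_X(x)=|\Sigma|^{-1/2}g\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big),\qquad x\in\R^d,
\end{equation*}
with $\Sigma$ positive definite. The function $g$ is called the generator. A scale factor can be moved from $\Sigma$ to $g$, so a normalization is needed when both are unknown. We impose $|\Sigma|=1$, as in \cite{Pai}, which makes sense without any moment condition.

Kernel estimation of $g$ goes back to Stute and Werner \cite{SW}. Liebscher \cite{Lie} added a transformation of the radii, which leads to the estimator
\begin{equation}\label{eq:lieb}
\widehat g_{n,h,a}(\xi):=\frac{\xi^{(2-d)/2}\psi_a'(\xi)}{nhs_d}\sum_{i=1}^n\left[K\Big(\frac{\psi_a(\xi)-\psi_a(\xi_i)}h\Big)+K\Big(\frac{\psi_a(\xi)+\psi_a(\xi_i)}h\Big)\right],
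\end{equation}
where
\begin{itemize}
\item $\xi_i:=(X_i-\mu)^\top\Sigma^{-1}(X_i-\mu)$, for independent copies $X_1,\dots,X_n$ of $X$;
\item $\psi_a(t):=(a^{d/2}+t^{d/2})^{2/d}-a$, and $h>0$, $a\ge0$ are tuning parameters;
\item $K$ is bounded, even, supported in $[-1,1]$ and has integral one;
\item $s_d:=\pi^{d/2}/\Gamma(d/2)$.
\end{itemize}

Ryan and Derumigny \cite[Theorem 2.1]{RD} found the leading terms of the bias and of the variance of \eqref{eq:lieb}, of orders $h^2$ and $1/(nh)$. Their theorem takes $\mu$ and $\Sigma$ as known and $d$ as fixed. They leave unknown $\mu$ and $\Sigma$ as an open problem, and point out that sample splitting would bring in a further tuning parameter \cite[Section 6.1]{RD}.

Other properties are known with estimated parameters. In fixed dimension and under moment conditions, \cite{Lie} proves uniform convergence and asymptotic normality, and \cite{BL} studies a sieve estimator. Liebscher and Okhrin \cite{LO} obtain almost sure rates in growing dimension, together with rates for the sample covariance matrix in Frobenius norm. Kernel estimators of $g$ have recently been used in clustering \cite{FZ,Teng}. To our knowledge, these works provide neither an expansion of the bias and variance with estimated parameters, nor a lower bound showing how large $d$ may be.

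In this article we obtain both. Section~\ref{sec:mse} extends the theorem of \cite{RD} to unknown $\mu$ and $\Sigma$, with finite-sample remainders whose constants do not depend on $d$. Section~\ref{sec:minimax} gives the minimax rate, and shows that the range of dimensions in which our version of \eqref{eq:lieb} has the univariate rate cannot be enlarged by any estimator. Section~\ref{sec:open} lists the questions that remain. The proofs are in the Appendix.

\medskip\noindent\textbf{Notations.}
As in \cite{RD}, $\rho_a$ is defined by $\rho_a(\psi_a(t))=t^{(d-2)/2}g(t)/\psi_a'(t)$. Fix a point $\xi>0$ and a scale $\sigma\in(0,1]$. The variables $S_i:=\sigma^{-1}\log(\xi_i/\xi)$ have the density
\begin{equation}\label{eq:q}
q(u):=\sigma s_d\,(\xi e^{\sigma u})^{d/2}g(\xi e^{\sigma u}),
\end{equation}
which we call the profile. We put
\begin{equation*}
G:=\frac1{\sigma s_d\xi^{d/2}},\qquad \eps:=\frac1{\sigma\sqrt n},
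\end{equation*}
so that $g(\xi)=Gq(0)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for Lebesgue norms on $\R$ and $\|\cdot\|_{L^p}$ for norms of random variables. The constant $c_0>0$ is absolute and small enough. The constants $c,C>0$ may change from line to line.

\section{MSE with unknown \texorpdfstring{$\mu$ and $\Sigma$}{location and scatter}}\label{sec:mse}

\subsection{Construction of the estimator}

We use cross-fitting \cite{Sch,Che}, and we remove the location by taking differences, as in \cite{Dum}. Tyler's estimator \cite{Tyl} of the vectors $y_1,\dots,y_m$ is the positive definite solution of
\begin{equation}\label{eq:tyler}
V=\frac dm\sum_{j=1}^m\frac{y_jy_j^\top}{y_j^\top V^{-1}y_j},\qquad |V|=1 .
\end{equation}
It exists and is unique when $m>d$ and the $y_j$ are in general position \cite{KT}.

Let $m:=\lfloor n/6\rfloor$. Let $W_1,\dots,W_m,U$ be independent and uniform on the unit sphere $\Sph$, and let $M$ be the inverse of Tyler's estimator of $W_1,\dots,W_m$. With $[x]:=\max(-1,\min(1,x))$, define
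\begin{equation}\label{eq:N}
\kappa:=\E\,[\log(U^\top MU)],\qquad N:=[\log(U^\top MU)]-\kappa ,
\end{equation}
where both brackets denote this truncation. The number $\kappa$ and the law of $N$ depend only on $(n,d)$, and can be computed by simulation.

Divide the sample into three blocks $I_1,I_2,I_3$ whose sizes differ by at most one. For each $k$, with indices modulo $3$:
\begin{enumerate}
\item compute Tyler's estimator $V_k$ of the differences of $m$ disjoint pairs of observations in $I_{k+1}$;
\item set $\widehat\mu_k:=V_k^{1/2}\operatorname{med}\{V_k^{-1/2}X_j:j\in I_{k+2}\}$, the median being taken coordinatewise;
\item for $i\in I_k$, set $\widehat\xi_i:=e^{-\kappa}(X_i-\widehat\mu_k)^\top V_k^{-1}(X_i-\widehat\mu_k)$.
\end{enumerate}
We denote by $\check g_{n,h,a}$ the estimator \eqref{eq:lieb} computed from $\widehat\xi_1,\dots,\widehat\xi_n$. It averages over all $n$ observations, and its only tuning parameters are $h$ and $a$. In particular it does not depend on $\sigma$.

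\subsection{Bias and variance}

The radius often concentrates in high dimension \cite{AP}, so smoothness has to be measured at the scale on which the radius varies. This is the role of $\sigma$ in the following assumption, where $L\ge1$.

\medskip\noindent\textbf{Assumption (A).}
We have $1/(L\sqrt d)\le\sigma\le1$ and $\Pb(\xi_1\le L\xi)\ge1/L$. On $[-1,1]$, the profile $q$ is twice continuously differentiable and $|q|,|q'|,|q''|\le L$.

\medskip
Take for instance $\xi=d$. Gaussian laws satisfy (A) with $\sigma=d^{-1/2}$, and Student laws with a fixed number of degrees of freedom satisfy it with $\sigma=1$. In both cases $L$ does not depend on $d$. We define the standardized bandwidth and the modulus of continuity of $q''$ by
\[
b:=\frac{h}{\sigma\xi\psi_a'(\xi)},\qquad \omega(t):=\sup_{|u|\le t}|q''(u)-q''(0)| .
\]
The proof of the next theorem is given in Section~\ref{app:mse}.

\begin{thm}\label{thm:mse}
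Assume (A), $2\le d\le c_0n$ and $\eps\le n^{-1/L}$. Let $K$ have bounded variation. If $d>L$, assume also that $a\le\xi/4$. Then, for $\eps\le b\le c$,
\begin{equation}\label{eq:compare}
\big|\E\check g_{n,h,a}(\xi)-\E\widehat g_{n,h,a}(\xi)\big|\le CG\eps^2,\qquad
\Var\big[\check g_{n,h,a}(\xi)-\widehat g_{n,h,a}(\xi)\big]\le\frac{CG^2}{nb}\Big(\frac\eps b+b\Big).
\end{equation}
Moreover,
\begin{align}
\E\check g_{n,h,a}(\xi)-g(\xi)&=h^2\,\frac{\psi_a'(\xi)\rho_a''(\psi_a(\xi))}{2\xi^{(d-2)/2}}\int K(w)w^2\,dw+R_1,\label{eq:bias}\\
\Var\big[\check g_{n,h,a}(\xi)\big]&=\frac{\psi_a'(\xi)g(\xi)\|K\|_2^2}{nhs_d\,\xi^{(d-2)/2}}+R_2,\label{eq:var}
\end{align}
where
\[
|R_1|\le CGb^2\Big(\frac{\eps^2}{b^2}+b+\omega(Cb)\Big),\qquad |R_2|\le\frac{CG^2}{nb}\Big(\frac\eps b+b\Big)^{1/2}.
\]
The constants $c,C$ depend only on $L$ and $K$.
\end{thm}

The leading terms in \eqref{eq:bias} and \eqref{eq:var} are those of \cite{RD}. Their natural sizes are $Gb^2$ and $G^2/(nb)$, so the estimation of $\mu$ and $\Sigma$ has no first-order effect when $b\to0$ and $\eps=o(b)$. For $b\asymp n^{-1/5}$, this means $d=o(n^{3/5})$ in the Gaussian example, and it allows every $d\le c_0n$ in the Student example. Both ranges go beyond $d\asymp\sqrt n$, where $\Sigma$ ceases to be estimable in Frobenius norm.

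The reason is that $\log\widehat\xi_i$ behaves like $\log\xi_i$ plus an independent copy of $N$. This noise is centered, and it is of order $n^{-1/2}$ in every dimension. Thus $\eps$ is the noise level on the scale of the profile.

In the setting of \cite{RD}, the only assumption left on $g$ is local smoothness.

\begin{cor}\label{cor:fixed}
Fix $d\ge2$, $g$, $a$ and $\xi>0$, and let $\rho_a$ be twice continuously differentiable near $\psi_a(\xi)$. The kernel need not have bounded variation. If $h\to0$ and $nh^2\to\infty$, then \eqref{eq:bias} and \eqref{eq:var} hold with $R_1=o(h^2)$ and $R_2=o((nh)^{-1})$, uniformly in $\mu$ and $\Sigma$. If $\rho_a$ has three continuous derivatives, then $R_1=O(h^3+n^{-1})$.
\end{cor}

The asymptotic MSE of $\check g_{n,h,a}$ is therefore the same function of $(h,a)$ as with known parameters, and it has the same minimizers.

\section{Optimal rate and critical dimension}\label{sec:minimax}

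We now ask whether another estimator could tolerate a larger $\eps$. For $\beta\ge2$, let $\|q\|_{C^\beta}$ be the maximum of the norms $\|q^{(j)}\|_\infty$, $0\le j\le\lfloor\beta\rfloor$, and, if $\beta$ is not an integer, of the H\"older constant of $q^{(\lfloor\beta\rfloor)}$ with exponent $\beta-\lfloor\beta\rfloor$. Let $\mathcal P$ be the set of laws $\mathcal E(\mu,\Sigma,g)$ on $\R^d$ such that $|\Sigma|=1$, $\|q\|_{C^\beta}\le L$ and $q(0)\ge1/L$. Since the size of $g(\xi)$ changes rapidly with $d$, we use the relative risk
\[
\mathcal R_n:=\inf_{\widetilde g}\ \sup_{\mathcal P}\ \E\Big[\Big(\frac{\widetilde g}{g(\xi)}-1\Big)^2\Big],
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$. With known $\mu$ and $\Sigma$, this is the univariate problem of estimating $q(0)$ from the $S_i$, whose rate is $n^{-2\beta/(2\beta+1)}$ in every dimension \cite{Tsy}. The upper and lower bounds below are proved in Sections~\ref{app:upper} and~\ref{app:lower}.

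\begin{thm}\label{thm:minimax}
Let $\beta\ge2$, $L\ge L_0(\beta)$ and $n\ge n_0(\beta,L)$. For all $2\le d\le c_0n$, $\sigma\in[d^{-1/2},1]$ and $\xi>0$,
\begin{equation}\label{eq:rate}
\mathcal R_n\asymp n^{-\frac{2\beta}{2\beta+1}}+\left(\frac{\eps^2}{\log(e+n\eps^{2\beta+1})}\right)^{\beta},
\end{equation}
with constants depending only on $\beta$ and $L$. The lower bound remains true when $\mu$ is known.
\end{thm}

With $z:=\eps n^{1/(2\beta+1)}$, the ratio of the second term of \eqref{eq:rate} to the first one is $(z^2/\log(e+z^{2\beta+1}))^\beta$. It is bounded exactly when $z$ is bounded. Together with Theorem~\ref{thm:mse}, this gives the following.

\begin{cor}
Under the conditions of Theorem~\ref{thm:minimax}, the univariate rate is attainable if and only if $\eps=O(n^{-1/(2\beta+1)})$. For $\sigma=d^{-1/2}$, this condition reads
\[
d=O\big(n^{(2\beta-1)/(2\beta+1)}\big),\qquad\text{that is, } d=O(n^{3/5})\text{ when }\beta=2 .
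\]
For $\beta=2$, the estimator $\check g_{n,h,a}$ with $a\le\xi/4$ and $b=\max(n^{-1/5},\eps)$ has the rate $n^{-4/5}$ over $\mathcal P$ whenever some estimator has it.
\end{cor}

Ellipticity therefore removes the curse of dimensionality only up to a critical dimension. At the other end of the range, for $\sigma=d^{-1/2}$ and $d\asymp n$, the generator can still be estimated consistently, but the best rate is $(\log n)^{-\beta}$.

Such rates are familiar from deconvolution with Gaussian errors \cite{Fan91}, in particular when the error variance is small \cite{Fan92,Del}. Our upper bound uses the deconvolution kernel of \cite{SC} with the known law of $N$. The lower bounds of that literature do not apply here, because all the errors come from a single unknown matrix, about which the data carry information. We obtain the lower bound by integrating by parts in this matrix, along directions that change one radius and keep the other $n-1$ fixed.

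\section{Extensions and open problems}\label{sec:open}

\subsection{Other estimators and normalizations}
Theorem~\ref{thm:mse} relies on cross-fitting. It does not cover the version of \eqref{eq:lieb} in which $X_i$ also enters the estimates of $\mu$ and $\Sigma$ used for $\widehat\xi_i$, although the lower bound of Theorem~\ref{thm:minimax} applies to that version too. Under the normalization $\Sigma=\Var[X]$, a scale must also be estimated, and its error depends on the tails of $g$.

\subsection{Adaptation and other regimes}
The tuning parameters in our results are not random, and the estimator of Section~\ref{app:upper} uses $\beta$ and $\sigma$. We have not studied their data-driven choice. Nor do we treat the point $\xi=0$, the dimensions $d>c_0n$, or radii with $\sigma\ll d^{-1/2}$, such as that of the uniform law on a ball.

\appendix
\bigskip\noindent{\LARGE Appendix}

\medskip\noindent
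We write $\hS_i:=\sigma^{-1}\log(\widehat\xi_i/\xi)$. All that Sections~\ref{app:mse} and~\ref{app:upper} need about these variables is contained in Lemmas~\ref{lem:noise} and~\ref{lem:key} of Section~\ref{app:tech}.

\section{Proof of Theorem \ref{thm:mse} and Corollary \ref{cor:fixed}}\label{app:mse}

We abbreviate the two estimators at $\xi$ as $\widehat g$ and $\check g$.

\subsection{Expression for the bias}

\textbf{Step 1. Standardized form of the estimators.}
The function
\[
\Psi(u):=\frac{\psi_a(\xi e^{\sigma u})-\psi_a(\xi)}{\sigma\xi\psi_a'(\xi)}
\]
is increasing, with $\Psi(0)=0$ and $\Psi'(0)=1$. With $w(u):=a^{d/2}/(a^{d/2}+(\xi e^{\sigma u})^{d/2})$, differentiation gives
\[
(\log\Psi')'=\sigma\Big(1+\frac{d-2}2w\Big),\qquad w'=-\frac{\sigma d}2w(1-w).
\]
On $[-1,1]$ we have $d^3w\le C$, because either $d\le L$ or $w\le(e/4)^{d/2}$. On this interval, $\Psi'\ge c$ and the first four derivatives of $\Psi$ are therefore bounded by $C$.

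For $b$ small, $b<-\Psi(-1)\le\psi_a(\xi)/(\sigma\xi\psi_a'(\xi))$. Then $h<\psi_a(\xi)$, and the second kernel term in \eqref{eq:lieb} is zero. Hence
\[
\widehat g=\frac Gn\sum_{i=1}^n\phi(S_i),\qquad \check g=\frac Gn\sum_{i=1}^n\phi(\hS_i),\qquad \phi(u):=\frac1bK\Big(\frac{\Psi(u)}b\Big).
\]
The function $\phi$ is supported in $[-Cb,Cb]\subset[-1/2,1/2]$, with $\|\phi\|_\infty\le C/b$ and $\|\phi\|_1\le C$.

\medskip\noindent\textbf{Step 2. Known parameters.}
The density of $\Psi(S_1)$ is $\bar\rho:=(q/\Psi')\circ\Psi^{-1}$. By Step 1, $|\bar\rho''(x)-\bar\rho''(0)|\le C(b+\omega(Cb))$ for $|x|\le b$. Since $K$ is even, Taylor's formula gives
\[
\E\phi(S_1)=\int K(x)\bar\rho(bx)\,dx=q(0)+\frac{b^2}2\bar\rho''(0)\int K(x)x^2dx+O\big(b^3+b^2\omega(Cb)\big).
\]
Since $\bar\rho(x)=(h/b)s_d\,\rho_a(\psi_a(\xi)+hx/b)$, we have $Gb^2\bar\rho''(0)=h^2\xi^{(2-d)/2}\psi_a'(\xi)\rho_a''(\psi_a(\xi))$. This produces the leading term of \eqref{eq:bias}.

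\medskip\noindent\textbf{Step 3. Estimated parameters.}
We use the local case of Lemma~\ref{lem:key}. Since $\E N=0$ and $\E N^2\le C/n$, Taylor's formula gives $\|q_*-\bar q\|_\infty\le C\eps^2$. As $\E\phi(S_i)=\int\phi\bar q$, part (i) of the lemma yields
\[
|\E\phi(\hS_i)-\E\phi(S_i)|\le C\Big(\eps^2+\frac1{n\sigma}+\frac1{n^2b}\Big)\le C\eps^2,
\]
where we used $\sigma\le1$ and $b\ge\eps\ge n^{-1/2}$. This proves the first bound in \eqref{eq:compare}, and then \eqref{eq:bias}.

\subsection{Expression for the variance}

\textbf{Step 1. Variance of the difference.}
The total variation of $\phi$ is at most $C/b$. The variables $S_i$ and $\hS_i$ have no atoms, so the values of $\phi$ at its jumps play no role. By Lemma~\ref{lem:key}(iv),
\[
\E\big(\phi(\hS_i)-\phi(S_i)\big)^2\le2\|\phi\|_\infty\int\Pb\big(\one\{\hS_i\le u\}\ne\one\{S_i\le u\}\big)\,|d\phi|(u)\le\frac{C\eps}{b^2}.
\]
Fix a block $I_k$, and let $\Fc$ be generated by the two other blocks. Given $\Fc$, the pairs $(S_i,\hS_i)$, $i\in I_k$, are i.i.d., and $\E[\phi(S_i)\mid\Fc]$ is constant. By the law of total variance and Lemma~\ref{lem:key}(ii),
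\[
\Var\Big[\frac1n\sum_{i\in I_k}\big(\phi(\hS_i)-\phi(S_i)\big)\Big]\le\frac{C\eps}{nb^2}+\frac Cn .
\]
Adding the standard deviations of the three blocks gives the second bound in \eqref{eq:compare}.

\medskip\noindent\textbf{Step 2. Conclusion.}
We have $\E\phi(S_1)^2=b^{-1}\int K(x)^2\bar\rho(bx)\,dx$ and $\E\phi(S_1)=O(1)$. So
\[
\Var[\widehat g]=\frac{G^2}{nb}\big(q(0)\|K\|_2^2+O(b)\big),
\]
whose first term is the leading term of \eqref{eq:var}. The standard deviations of $\check g$ and $\widehat g$ differ by at most that of $\check g-\widehat g$, and the bound on $R_2$ follows.\qed

\subsection{Fixed dimension}

Under the assumptions of Corollary~\ref{cor:fixed}, (A) holds for a small fixed $\sigma$ and a large fixed $L\ge\max(d,3)$. Then $b\asymp h$ and $\eps\asymp n^{-1/2}=o(b)$. Moreover $\omega(t)\to0$ as $t\to0$, and $\omega(t)=O(t)$ if there are three derivatives. This proves the corollary for kernels of bounded variation.

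Bounded variation was used only to control $\Var[\check g-\widehat g]$. For a general kernel, write $K=K_1+K_2$, where $K_1$ is an even step function on $[-1,1]$ and $\|K_2\|_2\le t$. Both estimators are linear in $K$. The part of $\check g-\widehat g$ due to $K_1$ has variance $o(1/(nh))$. By Lemma~\ref{lem:key}(iii) and its elementary analogue for the $S_i$, the part due to $K_2$ has variance at most $(Ct^2+o(1))/(nh)$. It remains to let $t\to0$.\qed

\section{Proof of Theorem \ref{thm:minimax}: upper bound}\label{app:upper}

In this section and the next, put
\[
b_0:=n^{-1/(2\beta+1)},\qquad z:=\eps/b_0,\qquad \ell:=\log(e+n\eps^{2\beta+1})=\log(e+z^{2\beta+1}).
\]
Since $\eps\le1$ and $n\eps^2=\sigma^{-2}\le d$, we have $\ell\le\log(e+d)\le3\log d$. For a law in $\mathcal P$, $q\ge1/(2L)$ on $[-1/(2L^2),0]$. So (A) holds with $4L^3$ in place of $L$, and the global case of Lemma~\ref{lem:key} applies.

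\medskip\noindent\textbf{Step 1. The estimator.}
Let $b:=\max(b_0,\eps/\sqrt{c_2\ell})$ and $x:=\eps/b$, where $c_2\le c_1/3$ is chosen below and $c_1$ comes from Lemma~\ref{lem:noise}. Then $x^2\le c_2\ell\le c_1\log d$. Let
\[
\Phi(v):=\E e^{ivN/(\sigma b)}=\E e^{ivx\sqrt nN}.
\]
By Lemma~\ref{lem:noise}, $|\Phi|\ge\frac12e^{-Cx^2}$ on $[-1,1]$ and $|\Phi^{(j)}|\le C_jx^j$. Fix a smooth even function $\gamma$, supported in $[-1,1]$ and equal to $1$ near $0$. Define the real functions
\[
K^*(u):=\frac1{2\pi}\int e^{iuv}\frac{\gamma(v)}{\Phi(v)}\,dv,\qquad \phi_0(u):=\frac1bK^*\Big(\frac ub\Big),\qquad \phi:=\phi_0\one_{[-1/\sigma,1/\sigma]} .
\]
Our estimator is $\widetilde g:=Gn^{-1}\sum_i\phi(\hS_i)$.

The derivatives of $\gamma/\Phi$ up to order $\lceil\beta\rceil+1$ are bounded by $CD$, where $D:=e^{C'x^2}$ and $C'$ depends only on $\beta$. Integration by parts gives
\begin{equation}\label{eq:Kstar}
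|K^*(u)|\le CD(1+|u|)^{-\beta-1}.
\end{equation}
Choose $c_2$ such that $(2\beta+1)C'c_2\le1/2$. Then
\begin{equation}\label{eq:D}
D\le(e+z^{2\beta+1})^{C'c_2}\le C(1+z)^{1/2}\le C\max(1,z/\sqrt\ell)\le Cb/b_0 .
\end{equation}

\noindent\textbf{Step 2. Bias and variance.}
Let $K_\infty$ be the inverse Fourier transform of $\gamma$. It is a Schwartz function with integral one, and all its moments of positive order vanish. By construction, $\E\phi_0(u+N/\sigma)=b^{-1}K_\infty(u/b)$. Therefore
\[
\int\phi_0q_*=\int K_\infty(u)q(bu)\,du=q(0)+O(b^\beta).
\]
Note that $b\le C$, and that $\sigma b\le Cb_0$ because $\sigma\eps=n^{-1/2}$. So \eqref{eq:Kstar} gives
\[
\|\phi-\phi_0\|_1\le CDb_0^\beta,\qquad\|\phi\|_1\le CD,\qquad\|\phi\|_2^2\le CD^2/b,\qquad\|\phi\|_\infty\le CD/b .
\]
Also $1/(n\sigma)\le n^{-1/2}\le b_0^\beta$ and $1/(nb)\le b_0^{2\beta}$. Parts (i) and (iii) of Lemma~\ref{lem:key}, followed by \eqref{eq:D}, yield
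\[
\E\big(\widetilde g/G-q(0)\big)^2\le Cb^{2\beta}+CD^2b_0^{2\beta}\le Cb^{2\beta}.
\]
Since $q(0)\ge1/L$, this is the upper bound in \eqref{eq:rate}.\qed

\section{Proof of Theorem \ref{thm:minimax}: lower bound}\label{app:lower}

We take $\mu=0$ and $n$ large. By \eqref{eq:q}, every probability density on $\R$ is the profile of a generator. Let $q_0(u):=1/(\pi(1+u^2))$ and $L_0:=\max(\|q_0\|_{C^\beta}+1,4\pi)$.

The bound $\mathcal R_n\ge cb_0^{2\beta}$ is classical. Take $\Sigma=I$, and compare $q_0$ with $q_0+cb_0^\beta\varphi(\cdot/b_0)$, where $\varphi$ is smooth and compactly supported, $\varphi(0)=1$ and $\int\varphi=0$. For small $c$ both laws are in $\mathcal P$, and their $\chi^2$ divergence is at most $1/n$. The two-point method applies \cite[Chapter 2]{Tsy}.

This settles the case $\eps\le b_0$. From now on $\eps>b_0$, so that $d\ge n\eps^2\ge n^{3/5}$. We use two fuzzy hypotheses \cite[Section 2.7.4]{Tsy}.

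\subsection{The two hypotheses}

\textbf{Step 1. Perturbation of the profile.}
Let $k$ be an odd integer in $[\ell,\ell+2]$, so that $k=O(\log n)$. For small constants $c_3,c_4\in(0,1)$, put
\[
\varsigma:=c_3\eps,\quad \Delta:=c_4\Big(\frac\varsigma{\sqrt k}\Big)^\beta,\quad Q_0(u):=e^{-u^2/(2\varsigma^2)},\quad Q:=\frac{\Delta\,Q_0'}{Q_0^{(k+1)}(0)},\quad r:=Q^{(k)}.
\]
Then $\int Q=\int r=0$ and $r(0)=\Delta$. Moreover $r(u)=\Delta\int e^{iuv}\varpi(v)\,dv$, where $\varpi$ is the probability density proportional to $v^{k+1}e^{-\varsigma^2v^2/2}$. Under $\varpi$, the variable $\varsigma^2v^2$ has the law $\chi^2_{k+2}$. Also
\[
\varpi''(v)=\big(k(k+1)v^{-2}-(2k+3)\varsigma^2+\varsigma^4v^2\big)\varpi(v).
\]
It follows that
\[
\|r^{(j)}\|_\infty\le C_j\Delta(\sqrt k/\varsigma)^j,\qquad u^2|r(u)|\le\Delta\|\varpi''\|_1\le(4k+6)\varsigma^2\Delta\le10c_4 ,
\]
where the last inequality uses $\beta\ge2$. We fix $c_4=c_4(\beta)$ so small that $\|r\|_{C^\beta}\le1$ and $|r|\le q_0/2$. For $t\in[0,1]$, $q_t:=q_0+tr$ is then a density with $q_t\ge q_0/2$. Finally, $|Q_0^{(k+1)}(0)|=k!!\,\varsigma^{-k-1}$ and $(k!!)^2\ge k!\ge(k/e)^k$, so
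\begin{equation}\label{eq:Q}
\int Q^2/q_t\le C\Delta^2\varsigma\,(e\varsigma^2/k)^k .
\end{equation}

\noindent\textbf{Step 2. Prior on the scatter matrix.}
Let $\Omega$ be a Wishart matrix with $n$ degrees of freedom and mean $I$. Under $\Pb_t$, let $T_i\sim q_t$, let $U_i$ be uniform on $\Sph$, all these variables being independent, and set
\[
X_i:=\sqrt{c_*\xi}\;e^{\sigma T_i/2}\,\Omega^{-1/2}U_i,\qquad c_*:=\exp(d^{-1}\E\log|\Omega|).
\]
Given $\Omega$, the sample is i.i.d.\ elliptical with $\Sigma=|\Omega|^{1/d}\Omega^{-1}$. Its profile is $q_t(\cdot+\theta)$, where $\theta:=(\log|\Omega|-\E\log|\Omega|)/(d\sigma)$. By Bartlett's decomposition, $|n\Omega|$ is a product of independent $\chi^2_n,\dots,\chi^2_{n-d+1}$ variables. Hence
\begin{equation}\label{eq:theta}
\E\theta^2\le C/(nd\sigma^2)\le C/n .
\end{equation}
Let $\Lambda:=\max(\|\Omega\|,\|\Omega^{-1}\|)$. For a unit vector $v$, $v^\top\Omega v\sim\chi^2_n/n$ and $v^\top\Omega^{-1}v\sim n/\chi^2_{n-d+1}$, and both have $L^{\lfloor n/4\rfloor}$ norm at most $C$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net, which can be taken of size $9^d$. Thus
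\begin{equation}\label{eq:Lambda}
\|\Lambda\|_{L^{\lfloor n/4\rfloor}}\le C .
\end{equation}

Put $Z_i:=X_i/\|X_i\|$, $w_i:=Z_i^\top\Omega Z_i$ and $v_i:=\sigma^{-1}\log w_i$. Observing $X_i$ amounts to observing $Z_i$ and $Y_i:=\sigma^{-1}\log(\|X_i\|^2/(c_*\xi))=T_i-v_i$. The pair $(\Omega,Z)$ is independent of $T$. With respect to Lebesgue measure on the positive definite cone and the uniform measure on the spheres, its density is
\[
p(\Omega,Z)\propto|\Omega|^{\nu}e^{-n\tr\Omega/2}\prod_{i=1}^nw_i^{-d/2},\qquad\nu:=n-\frac{d+1}2 .
\]
The observations therefore have the density
\[
f_t(Z,Y)=\int p(\Omega,Z)\prod_{i=1}^nq_t(Y_i+v_i)\,d\Omega .
\]

\subsection{Distance between the hypotheses}

\textbf{Step 1. Directions that change a single radius.}
Let $\Ac$ be the event that any $d$ of the $Z_i$ are linearly independent and that, for each $j$, there is a symmetric matrix $D_j$ with
\[
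Z_i^\top D_jZ_i=\one\{i=j\}\quad(1\le i\le n),\qquad\|D_j\|_F\le C_* .
\]
We take the solution of smallest norm, so that $\Ac$ and the $D_j$ depend only on $Z$. We claim that $\Pb(\Ac^c)\to0$ for a large absolute constant $C_*\ge1$.

Let $A_i:=U_iU_i^\top-I/d$, and let $P_j$ be the orthogonal projection onto the span of $\{A_i:i\ne j\}$ for the Frobenius inner product. Identity \eqref{eq:quad} below, applied to an orthonormal basis of this span, gives $\E[\|P_jA_j\|_F^2\mid U_i,i\ne j]\le2n/d^2\to0$. The quantity $\|P_jA_j\|_F$ is a $2$-Lipschitz function of $U_j$. By \eqref{eq:conc}, it is at most $1/2$ for all $j$, except on an event of probability at most $2ne^{-cd}\to0$. Since $\|A_j\|_F^2\ge1/2$, the traceless matrix
\[
E_j:=(A_j-P_jA_j)/\|A_j-P_jA_j\|_F^2
\]
then satisfies $\|E_j\|_F\le2$ and $U_i^\top E_jU_i=\one\{i=j\}$. The matrix $\|\Omega^{-1/2}U_j\|^2\,\Omega^{1/2}E_j\Omega^{1/2}$ solves the equations for $D_j$ and has Frobenius norm at most $2\Lambda^2$. The claim follows from \eqref{eq:Lambda} and Markov's inequality.

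On $\Ac$, the matrix $D_j$ is indefinite. Otherwise it would vanish on the $Z_i$, $i\ne j$, which span $\R^d$. Hence each line $\Omega+\R D_j$ meets the cone in a bounded segment. Along this segment the $w_i$, $i\ne j$, are constant. Near its ends $\Lambda\to\infty$, $|\Omega|=O(\Lambda^{-1})$ and $w_j\ge\Lambda^{-1}$, so that
\begin{equation}\label{eq:boundary}
p(\Omega,Z)=O(\Lambda^{-\nu+d/2})=O(\Lambda^{-n/2}).
\end{equation}

\noindent\textbf{Step 2. Derivatives of $p$ in these directions.}
We work on $\Ac$ and fix $j$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Omega^{-1/2}D_j\Omega^{-1/2}$. Then $\sum_i\lambda_i^2\le C_*^2\Lambda^2$, and
\[
F(x):=\log\frac{p(\Omega+xD_j,Z)}{p(\Omega,Z)}=\nu\sum_{i=1}^d\log(1+x\lambda_i)-\frac{nx}2\tr D_j-\frac d2\log\Big(1+\frac x{w_j}\Big).
\]
This function is analytic on the complex disc $|x|\le1/(2C_*\Lambda)$. With $\zeta:=F'(0)$, we have on this disc
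\[
|F(x)-\zeta x|\le Cn\Lambda^2|x|^2,\qquad|F''(0)|\le Cn\Lambda^2,\qquad|\zeta|\le Cn\sqrt d\,\Lambda .
\]
The derivative of $\zeta^{4k-1}p$ in the direction $D_j$ is $\{\zeta^{4k}+(4k-1)\zeta^{4k-2}F''(0)\}p$. It is integrable by \eqref{eq:Lambda}, and its integral on each segment is zero by \eqref{eq:boundary}. Thus $\E[\zeta^{4k}\one_\Ac]\le Ckn\,\E[\zeta^{4k-2}\Lambda^2\one_\Ac]$, and H\"older's inequality gives
\begin{equation}\label{eq:score}
\|\zeta\one_\Ac\|_{L^{4k}}\le C\sqrt{kn}.
\end{equation}
Now define
\[
H_j:=\frac{\partial^k}{\partial v^k}\Big|_{v=0}\exp\big\{\sigma v+F\big((e^{\sigma v}-1)w_j\big)\big\},\qquad R:=\frac k{4C_*\Lambda^2(|\zeta|+\sqrt{kn})} .
\]
For complex $v$ with $|\sigma v|\le R$, the number $x=(e^{\sigma v}-1)w_j$ satisfies $|x|\le2R\Lambda\le1/(2C_*\Lambda)$, $|\zeta x|\le k$ and $n\Lambda^2|x|^2\le k$. The exponential is then at most $e^{Ck}$ in modulus. Cauchy's estimate yields
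\[
|H_j|\le k!\,(\sigma/R)^ke^{Ck}\le\big(C\sigma\Lambda^2(|\zeta|+\sqrt{kn})\big)^k .
\]
It also shows that, for fixed $n$, the derivatives of order less than $k$ are $O(\Lambda^{3k})$. By \eqref{eq:Lambda}, \eqref{eq:score} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:H}
\E[H_j^2\one_\Ac]\le(C\sigma^2kn)^k=(Ck/\eps^2)^k .
\end{equation}

\noindent\textbf{Step 3. Integration by parts.}
We have
\[
\partial_tf_t(Z,Y)=\sum_{j=1}^n\int p(\Omega,Z)\,Q^{(k)}(Y_j+v_j)\prod_{i\ne j}q_t(Y_i+v_i)\,d\Omega .
\]
On $\Ac$, we integrate the $j$-th term first along the segments parallel to $D_j$, which we parametrize by $v_j$. On each segment the product over $i\ne j$ is constant, and the length element is proportional to $e^{\sigma v_j}dv_j$. The $k$-th derivative of $pe^{\sigma v_j}$ with respect to $v_j$ is $H_jpe^{\sigma v_j}$. We integrate by parts $k$ times. The boundary terms vanish by \eqref{eq:boundary}, since the derivatives of $Q$ are bounded and $3k<n/2$. This gives
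\[
\partial_tf_t(Z,Y)=(-1)^k\int p(\Omega,Z)\Big\{\sum_{j=1}^nH_j\frac{Q}{q_t}(Y_j+v_j)\Big\}\prod_{i=1}^nq_t(Y_i+v_i)\,d\Omega .
\]
Consequently $\int_\Ac|\partial_tf_t|\le\E_t\big[\one_\Ac|\sum_jH_j(Q/q_t)(T_j)|\big]$. The variables $(Q/q_t)(T_j)$ are centered, i.i.d.\ and independent of $(\Omega,Z)$. By \eqref{eq:Q} and \eqref{eq:H},
\[
\Big(\int_\Ac|\partial_tf_t|\Big)^2\le\sum_{j=1}^n\E[H_j^2\one_\Ac]\int\frac{Q^2}{q_t}\le n\Delta^2\varsigma\,(Cc_3^2)^k\le(Cec_3^2)^k ,
\]
because $n\Delta^2\varsigma\le n\eps^{2\beta+1}\le e^k$. We fix $c_3$ so that $Cec_3^2\le1/4$. After integration over $t$, the total variation distance between $f_0$ and $f_1$ is at most $\Pb(\Ac^c)+1/4\le1/2$.

\subsection{Conclusion}

Let $\widetilde g$ be any estimator. Since $q_1(0)-q_0(0)=\Delta$, the bound on the total variation distance gives a $t\in\{0,1\}$ such that
\[
\Pb_t\big(|\widetilde g/G-q_t(0)|\ge\Delta/2\big)\ge1/4 .
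\]
As $z>1$, we have $\Delta\ge c(\eps^2/\ell)^{\beta/2}\ge cb_0^\beta$, so $n\Delta^2\to\infty$. By \eqref{eq:theta}, the event $|\theta|\le\Delta/(4L)$ has probability at least $7/8$. On this event the conditional law given $\Omega$ belongs to $\mathcal P$, because $q_t(\theta)\ge1/(4\pi)$. Its generator satisfies $g(\xi)=Gq_t(\theta)$, with $|q_t(\theta)-q_t(0)|\le\Delta/4$ and $q_t(\theta)\le L$.

So, with $\Pb_t$-probability at least $1/8$, the law is in $\mathcal P$ and $|\widetilde g/g(\xi)-1|\ge\Delta/(4L)$. Averaging over $\Omega$ gives $\mathcal R_n\ge\Delta^2/(128L^2)\ge c(\eps^2/\ell)^\beta$.\qed

\section{Technical results}\label{app:tech}

Throughout this section $2\le d\le c_0n$. We use three known facts. First, if $U$ is uniform on $\Sph$ and $D$ is symmetric and traceless, then
\begin{equation}\label{eq:quad}
\E\,U^\top DU=0,\qquad\E(U^\top DU)^2=\frac{2\|D\|_F^2}{d(d+2)} .
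\end{equation}
Second, let $F$ be $1$-Lipschitz for the Euclidean distance on a product of any number of copies of $\Sph$. Under the uniform measure \cite[Chapter 5]{Led},
\begin{equation}\label{eq:conc}
\Pb(|F-\E F|>t)\le2e^{-cdt^2},\qquad\text{hence}\qquad\|F-\E F\|_{L^j}\le C_jd^{-1/2}.
\end{equation}
The third fact is due to Lau and Ramachandran \cite[Theorem 1.1]{LR}. There are absolute constants such that, if $t\le c$ and $m\ge Cd/t^2$, Tyler's estimator $V^\circ$ of $m$ independent uniform vectors, rescaled to have trace $d$, satisfies $\|I-(V^\circ)^{-1}\|\le t$ with probability at least $1-e^{-cmt^2}$. Rescaling to determinant one multiplies the error by at most $3$. So, for every small enough absolute constant $\eta$,
\begin{equation}\label{eq:LR}
\Pb(\|M-I\|>t)\le e^{-cmt^2}\qquad\text{for }C\sqrt{d/m}\le t\le\eta .
\end{equation}

\subsection{Stability of Tyler's estimator}

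Let $\Tc$ be the set of $W=(W_1,\dots,W_m)\in(\Sph)^m$ in general position such that
\[
\|M-I\|\le\eta\qquad\text{and}\qquad\max_i\frac dm\sum_{j=1}^m\Big|(W_i^\top W_j)^2-\frac1d\Big|\le0.99 .
\]
The second condition implies an expansion property of the kind used in \cite{FM}. The idea of deducing concentration of a robust scatter estimator from a Lipschitz property appears in \cite{LC}.

\begin{lemma}\label{lem:tyler}
We have $\Pb(\Tc^c)\le Ce^{-cn}$, and $\E[\|M-I\|^j\one_\Tc]\le C_j(d/n)^{j/2}$ for all $j\ge1$. For $W,W'\in\Tc$, the corresponding matrices satisfy
\[
\|M-M'\|_F\le C\sqrt{d/m}\;\|W-W'\|_F .
\]
\end{lemma}

\begin{proof}
Given $W_i$, the variables $|d(W_i^\top W_j)^2-1|$, $j\ne i$, are i.i.d.\ and sub-exponential, uniformly in $d$. If $Z$ is standard Gaussian in $\R^d$, then $\E[Z_1^2\mid Z/\|Z\|]=dZ_1^2/\|Z\|^2$. By Jensen's inequality, their mean is thus at most $\E|Z_1^2-1|=4/\sqrt{2\pi e}<0.97$. The term $j=i$ contributes at most $d/m\le0.01$. Bernstein's inequality, a union bound over $i$ and \eqref{eq:LR} give the first claim. The moment bounds follow by integrating \eqref{eq:LR}.

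Let $H:=M-M'$ and $F(w):=w^\top Hw/w^\top M'w$. Subtract the equations \eqref{eq:tyler} for $W'$ and $W$, multiply by $H$ and take the trace:
\begin{equation}\label{eq:stab}
\tr(HM'^{-1}HM^{-1})=\frac dm\sum_j\frac{(W_j^\top HW_j)^2}{(W_j^\top MW_j)(W_j^\top M'W_j)}+\frac dm\sum_j\big(F(W_j')-F(W_j)\big).
\end{equation}
The left side is at least $(1+\eta)^{-2}\|H\|_F^2$.

The Gram matrix of the matrices $W_jW_j^\top-I/d$ has entries $(W_i^\top W_j)^2-1/d$. By Gershgorin's theorem, $\frac dm\sum_j(W_j^\top H_0W_j)^2\le0.99\|H_0\|_F^2$ for every symmetric traceless $H_0$. Next,
\[
0=\log|M|-\log|M'|=\int_0^1\tr\big((M'+tH)^{-1}H\big)\,dt
\]
and $\|(M'+tH)^{-1}-I\|\le2\eta$, so $|\tr H|\le2\eta\sqrt d\,\|H\|_F$. We split $H$ into a traceless part and a multiple of $I$. The first term on the right of \eqref{eq:stab} is then at most $(1-\eta)^{-2}(\sqrt{0.99}+2\eta)^2\|H\|_F^2$.

For the second term, $|F(w')-F(w)|\le C\|w-w'\|(\|Hw\|+\|Hw'\|)$ on the sphere. Equation \eqref{eq:tyler} gives $\frac dm\sum_jW_jW_j^\top\preceq2I$, and the same holds for $W'$. By the Cauchy--Schwarz inequality, this term is at most $C\sqrt{d/m}\,\|W-W'\|_F\|H\|_F$. For $\eta\le10^{-3}$, the left side of \eqref{eq:stab} exceeds the first term on the right by at least $10^{-3}\|H\|_F^2$, which proves the last claim.
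\end{proof}

\subsection{Law of the noise}

By \eqref{eq:N}, $\E N=0$, $|\kappa|\le1$ and $|N|\le2$. The truncation is inactive on $\Tc$.

\begin{lemma}\label{lem:noise}
The following bounds hold for all $j\ge1$, with $c_1$ and $C$ absolute.
\begin{enumerate}
\item[(i)] If $f$ is $1$-Lipschitz, then $\|\E[f(N)\mid M]-\E f(N)\|_{L^j}\le C_j(nd)^{-1/2}$.
\item[(ii)] $\|N\|_{L^j}\le C_jn^{-1/2}$.
\item[(iii)] If $x^2\le c_1\log d$, then $|\E e^{ix\sqrt nN}|\ge\frac12e^{-Cx^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $f(0)=0$. Then $F(W):=\E[f(N)\mid M]$ takes values in $[-2,2]$. For $W,W'\in\Tc$, Lemma~\ref{lem:tyler} gives
\[
|F(W)-F(W')|\le2\,\E_U|U^\top(M-M')U|\le\frac{2\|M-M'\|_F}{\sqrt d}\le\frac C{\sqrt n}\|W-W'\|_F .
\]
Extend $F$ from $\Tc$ to $(\Sph)^m$ with the same Lipschitz constant and the same bounds, and apply \eqref{eq:conc}. The extension differs from $F$ with probability at most $Ce^{-cn}$, which proves (i).

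(ii) On $\Tc$, the map $u\mapsto\log(u^\top Mu)$ is $4\|M-I\|$-Lipschitz on $\Sph$. By \eqref{eq:conc} and Lemma~\ref{lem:tyler}, $\|N-\E[N\mid M]\|_{L^j}\le C_jn^{-1/2}$. We conclude by (i) with $f(x)=x$.

(iii) Let $D:=dM/\tr M-I$ on $\Tc$, and $D:=0$ elsewhere. This matrix is traceless, and $\|D\|\le3\|M-I\|\one_\Tc$. On $\Tc$, $N-\log(1+U^\top DU)$ depends only on $M$. By \eqref{eq:quad},
\[
\E\big|N-\E[N\mid M]-U^\top DU\big|\le C\,\E(U^\top DU)^2+Ce^{-cn}\le C/n .
\]
Write $U=Z/\|Z\|$, with $Z$ standard Gaussian and independent of $M$. We have $\E(\|Z\|^2/d-1)^2=2/d$. Together with (i), this gives
\[
\E|N-Z^\top DZ/d|\le C(nd)^{-1/2}.
\]
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $D$. Given $M$, the characteristic function of $Z^\top DZ/d$ at $x\sqrt n$ is the exponential of
\[
-\frac12\sum_{l=1}^d\log\Big(1-\frac{2ix\sqrt n\lambda_l}d\Big)=-\frac{x^2n\|D\|_F^2}{d^2}+O\Big(\frac{|x|^3n^{3/2}\|D\|^3}{d^2}\Big).
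\]
Here we used $\tr D=0$ and $|\log(1-iy)+iy-y^2/2|\le|y|^3/3$ for real $y$. The exponential is $1$-Lipschitz on the left half-plane. By Lemma~\ref{lem:tyler} and Jensen's inequality,
\[
|\E e^{ix\sqrt nN}|\ge e^{-C_1x^2}-C(|x|+|x|^3)d^{-1/2}.
\]
If $c_1$ is small and $x^2\le c_1\log d$, the last term is at most $\frac12d^{-1/4}\le\frac12e^{-C_1x^2}$ for all $d\ge2$.
\end{proof}

\subsection{Law of the estimated radii}

Assume (A), fix a block $I_k$, and let $\Fc$ be generated by the two other blocks. Write $X_i=\mu+\sqrt{\xi_i}\,\Sigma^{1/2}U_i$, where $U_i$ is uniform on $\Sph$ and independent of $\xi_i$. After multiplication by $\Sigma^{-1/2}$, the differences used for $V_k$ are independent and spherically symmetric. Their directions $W_1,\dots,W_m$ are thus independent and uniform. Equation \eqref{eq:tyler} is linearly equivariant and depends only on directions. Since $|\Sigma|=1$, the matrix $B:=V_k^{-1/2}\Sigma^{1/2}$ satisfies $B^\top B=M$. Put
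\[
\delta:=\xi^{-1/2}V_k^{-1/2}(\widehat\mu_k-\mu).
\]

\begin{lemma}\label{lem:loc}
There is an event $\Hc\in\Fc$, with $\Pb(\Hc^c)\le Ce^{-cn}$, on which $W\in\Tc$ and $\|\delta\|\le1/10$. Moreover $\E[\|\delta\|^j\one_\Hc]\le C_jn^{-j/2}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Condition on the block $I_{k+1}$, with $W\in\Tc$. The vector $\delta$ is the coordinatewise median of the vectors $(\xi_i/\xi)^{1/2}BU_i$, $i\in I_{k+2}$. Each coordinate $Y$ of such a vector is symmetric and has no atom. The rows of $B$ have norm at most $2$, and the density of the first coordinate of $\sqrt d\,U_i$ is bounded below on $[0,1]$ by an absolute constant. Since $\Pb(\xi_i\le L\xi)\ge1/L$, we get $\Pb(0<Y\le y)\ge cy\sqrt d$ for $0\le y\le d^{-1/2}$. For these $y$, Hoeffding's inequality gives $\Pb(|\delta_l|>y)\le2e^{-cndy^2}$. Take
\[
\Hc:=\{W\in\Tc\}\cap\{\max_l|\delta_l|\le1/(10\sqrt d)\}.
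\]
A union bound controls $\Pb(\Hc^c)$. Integration of the tail gives $\|\delta_l^2\one_\Hc\|_{L^j}\le C_j/(nd)$, and we sum over $l$.
\end{proof}

The last lemma compares $\hS_i$ with $S_i+N/\sigma$. It covers two cases.
\begin{itemize}
\item \emph{Local case.} We assume $\eps\le n^{-1/L}$ and put $J:=[-1/2,1/2]$. We let $\bar q$ be a $C^2$ function on $\R$, equal to $q$ on $[-1,1]$, with $|\bar q|,|\bar q'|,|\bar q''|\le C$.
\item \emph{Global case.} We assume that the conditions on $q$ in (A) hold on all of $\R$. We put $J:=[-1/\sigma,1/\sigma]$ and $\bar q:=q$.
\end{itemize}
In both cases, $q_*(u):=\E\,\bar q(u-N/\sigma)$.

\begin{lemma}\label{lem:key}
Let $\phi$ be bounded, measurable and zero outside $J$, and let $i\in I_k$. With $C$ depending only on $L$:
\begin{enumerate}
\item[(i)] $\big|\E\phi(\hS_i)-\int\phi q_*\big|\le C\|\phi\|_1/(n\sigma)+C\|\phi\|_\infty/n^2$;
\item[(ii)] $\Var\big[\E[\phi(\hS_i)\mid\Fc]\big]\le C\|\phi\|_1^2/n+C\|\phi\|_\infty^2/n^4$;
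\item[(iii)] $\Var\big[n^{-1}\sum_{l=1}^n\phi(\hS_l)\big]\le C\big(\|\phi\|_2^2+\|\phi\|_1^2+\|\phi\|_\infty^2/n^2\big)/n$;
\item[(iv)] $\Pb\big(\one\{\hS_i\le u\}\ne\one\{S_i\le u\}\big)\le C\eps$ for $|u|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$, and define $N$ by \eqref{eq:N} with $U=U_i$.

\textbf{Step 1. An exact change of variable.}
We work on $\Hc$. Then $\log\|BU\|^2=N+\kappa$. With $\alpha:=\delta^\top BU/\|BU\|$,
\[
e^{\sigma\hS+\kappa}=\|e^{\sigma S/2}BU-\delta\|^2=\big(e^{\sigma S/2}\|BU\|-\alpha\big)^2+\|\delta\|^2-\alpha^2 .
\]
For $u\in J$, put $y:=e^{\sigma u+\kappa}\ge e^{-2}$, $A:=\alpha/\sqrt y$ and $\lambda:=(\|\delta\|^2-\alpha^2)/y\ge0$. Then $A^2+\lambda\le e^2\|\delta\|^2<0.08$. The equation $(x-\alpha)^2+\|\delta\|^2-\alpha^2=y$ has one negative and one positive root. Hence $\hS\le u$ if and only if $S\le\tau(u)$, where
\[
\tau(u):=u-\frac N\sigma+\frac2\sigma\log\big(A+\sqrt{1-\lambda}\big)=u-\frac N\sigma+\frac{2A+O(\|\delta\|^2)}\sigma .
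\]
Differentiation gives
\[
\tau'(u)=\frac1{\sqrt{1-\lambda}\,(A+\sqrt{1-\lambda})}=1-A+O(\|\delta\|^2),
\]
and we also have
\begin{equation}\label{eq:tau}
\sup_{u\in J}|\tau(u)-u|\le(|N|+C\|\delta\|)/\sigma .
\end{equation}
Since $S$ is independent of $(\Fc,U)$,
\[
\E[\phi(\hS)\mid\Fc,U]=\int\phi(u)q(\tau(u))\tau'(u)\,du .
\]
In the local case we replace $q$ by $\bar q$ in this integral. This changes it by at most $C\|\phi\|_\infty$, and only when the right side of \eqref{eq:tau} exceeds $1/2$. By Lemmas~\ref{lem:noise} and~\ref{lem:loc} and Markov's inequality with $j\ge4L$, this happens with probability at most $C_j\eps^j\le Cn^{-4}$.

\textbf{Step 2. Removing the location error.}
With $u_0:=u-N/\sigma$, Taylor's formula gives
\[
\bar q(\tau(u))\tau'(u)=\bar q(u_0)+A\Big(\frac2\sigma\bar q'(u_0)-\bar q(u_0)\Big)+O\Big(\frac{A^2}{\sigma^2}+\frac{\|\delta\|^2}\sigma+\frac{\|\delta\|^4}{\sigma^2}\Big).
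\]
Replacing $U$ by $-U$ preserves $N$ and changes the sign of $A$. The second term thus has mean zero given $\Fc$. Also $\E[A^2\mid\Fc]\le C\|\delta\|^2/d\le C\sigma^2\|\delta\|^2$, and $1/(n\sigma)\le Cn^{-1/2}$. By Lemma~\ref{lem:loc}, which also controls the contribution of $\Hc^c$,
\[
\E[\phi(\hS)\mid\Fc]=\E[f(N)\mid M]+R,\qquad f(x):=\int\phi(u)\bar q(u-x/\sigma)\,du,
\]
where $\|R\|_{L^2}\le C\|\phi\|_1/(n\sigma)+C\|\phi\|_\infty/n^2$.

\textbf{Step 3. The four bounds.}
Taking expectations gives (i). The function $f$ is $C\|\phi\|_1/\sigma$-Lipschitz and $\sigma^2d\ge L^{-2}$, so (ii) follows from Lemma~\ref{lem:noise}(i). By the law of total variance, the part of the average in (iii) that comes from one block has variance at most $n^{-1}\E\phi(\hS)^2+\Var[\E[\phi(\hS)\mid\Fc]]$. We bound this by (i), applied to $\phi^2$, and by (ii). Adding the three standard deviations proves (iii).

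Finally, on $\Hc$, the event in (iv) requires $S$ to lie between $u$ and $\tau(u)$. Given $(\Fc,U)$, this has probability at most $L|\tau(u)-u|$ if $|\tau(u)-u|\le1/2$, and at most $1\le2|\tau(u)-u|$ otherwise. Now (iv) follows from \eqref{eq:tau} and Lemmas~\ref{lem:noise} and~\ref{lem:loc}.
\end{proof}

\end{document}
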